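\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Hs}{\mathcal H}
\newcommand{\hl}{\underline h}
\newcommand{\hu}{\bar h}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pn}{\mathbb P_n}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Lip}{Lip}
\allowdisplaybreaks

\begin{document}
\title{Covering smoothed conditional average treatment effects after cross-validation: a sharp bandwidth threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-3em}

\begin{abstract}
\noindent A conditional average treatment effect (CATE) can be generalized from a nested trial by local linear regression of doubly robust pseudo-outcomes. A recent proposal chooses the bandwidth by cross-validation and reports Wald intervals for the CATE smoothed at that bandwidth. This target removes smoothing bias, but it is selected with the data that are used to cover it. We determine when the selection can be ignored. Let $n$ be the cohort size and $\hu$ the largest bandwidth in a geometric search grid. Over CATE functions with two bounded derivatives, coverage at a given point is uniformly nominal in large samples if $n\hu^6\to0$, and worst-case coverage tends to zero if $n\hu^6\to\infty$. In the second case the required critical value is $\{2\log\log(n\hu^6)\}^{1/2}$ to first order, and the constant is sharp. Thus cross-validation is harmless below $n^{-1/6}$, while above it cross-validation can be as harmful as deliberately selecting the largest $t$-statistic. Coverage integrated over the effect modifier is nominal in both cases and cannot reveal the failure. The results allow cross-fitted, data-adaptive nuisance estimators.
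\end{abstract}

\section{Introduction}
When a randomized trial is embedded in a cohort of eligible patients, its findings can be extended to the whole cohort by adjusting for the covariates that drive participation \citep{dahabreh2019}. The finding of interest is often a curve, the conditional average treatment effect (CATE) given a continuous effect modifier. Such curves can be estimated by regressing doubly robust pseudo-outcomes on the modifier \citep{robertson2023,chernozhukov2024,rodriguez2026}.

\citet{wen2026} use local linear regression for this step, and apply it to the effect of coronary surgery as a function of ejection fraction. They select the bandwidth by cross-validation. Like \citet{wasserman2006} and \citet{kennedy2017}, they handle smoothing bias by changing the estimand: their pointwise Wald intervals are meant to cover the CATE smoothed at the selected bandwidth. They summarize the performance of these intervals by coverage integrated over the modifier. This raises a question. Once bias has been removed by definition, does the interval at a given point cover its own data-dependent target?

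Earlier work addresses two extremes. For a fixed regression function with nonzero curvature, the cross-validated bandwidth is asymptotically deterministic and its randomness can be ignored \citep{hardle1988,li2004}. Those results are not uniform near linear functions, and so say little about weak effect heterogeneity. For an arbitrary selection rule on $[\hl,\hu]$, \citet{armstrong2018} give a critical value that covers the smoothed target and grows like $\{2\log\log(\hu/\hl)\}^{1/2}$. Their result is a nonparametric counterpart of the post-selection intervals of \citet{berk2013}, and it does not say whether cross-validation needs the correction. There is reason to think that it does not. The cross-validation criterion averages over the whole range of the modifier, whereas the interval uses one shrinking window. Moreover, in the linear models examined by \citet{leeb2015}, uncorrected intervals for a selection-dependent target lose little coverage under standard selectors. Data-driven bandwidths are known to give poor coverage of the \emph{unsmoothed} function \citep{armstrong2020}, but the cause there is bias.

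In this article we show that the answer depends on how far up the bandwidth search extends. For CATE functions of smoothness $s\in(1,2]$, the dividing bandwidth is $h_*=n^{-1/(2s+2)}$. If all candidates are of smaller order than $h_*$, the uncorrected interval is uniformly valid, even when the selected bandwidth does not concentrate. If $\hu/h_*\to\infty$, its coverage can tend to zero, and the required critical value is $\{2\log\log(\hu/h_*)\}^{1/2}$ to first order. In other words, the formula of Armstrong and Koles\'ar is sharp for cross-validation once $\hl$ is replaced by $h_*$. To our knowledge these results are also new for ordinary local linear regression.

\section{Notation and setup}
We observe $n$ independent copies of $(X,S,SA,SY)$. Here $X$ contains baseline covariates, $S$ indicates trial participation, $A\in\{0,1\}$ is treatment and $Y$ is the outcome. The effect modifier $V$ is a component of $X$ with density $f$ on $[0,1]$. Write $p(X)=P(S=1\mid X)$, $\pi(a\mid X)=P(A=a\mid X,S=1)$ and $\gamma(a,X)=E(Y\mid A=a,X,S=1)$. The pseudo-outcome is
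\[
\xi=\alpha\,\{Y-\gamma(A,X)\}+\gamma(1,X)-\gamma(0,X),\qquad \alpha=\frac{S(2A-1)}{p(X)\pi(A\mid X)}.
\]
Let $\theta(v)=E(\xi\mid V=v)$ and $\sigma^2(v)=\Var(\xi\mid V=v)$. Under consistency, exchangeability and positivity for treatment and participation, $\theta$ is the CATE among all trial-eligible individuals \citep{wen2026}.

Fix $s\in(1,2]$. The model $\mathcal P(s,B)$ consists of the distributions for which (a) $|Y|\le B$ and $p,\pi\ge1/B$; (b) $f$ and $\sigma^2$ are $B$-Lipschitz with values in $[1/B,B]$; and (c) $|\theta'|\le B$ and $|\theta'(x)-\theta'(y)|\le B|x-y|^{s-1}$. We write $\Pn$ for the sample average, $\|\cdot\|$ for $L_2$ norms, $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $K_h(x)=K(x/h)/h$.

\section{Inference for smoothed conditional average treatment effects after cross-validation}
The \emph{smoothed CATE} $\theta_h(v)$ is the intercept $\beta_0$ of the minimizer of
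\[
E\big[K_h(V-v)\{\xi-\beta_0-\beta_1(V-v)\}^2\big].
\]
This is the parameter to which the sandwich variance refers. For a fixed smooth curve, its second-order expansion is the familiar $\theta(v)+h^2\theta''(v)\int u^2K(u)du/2$. We study the following procedure.
\begin{enumerate}
\item Split the sample into a fixed number of prespecified folds. In each fold, compute pseudo-outcomes $\hat\xi_i$ from estimators $\hat\alpha,\hat\gamma$ fitted to the other folds.
\item For each $h$ in a grid $\Hs$, let $\hat\theta_h(v)=\sum_i\ell_{h,i}(v)\hat\xi_i$ be the local linear estimator, and let $\hat\theta_{h,-i}$ be the same fit without individual $i$. Take $\hat h$ to be the largest minimizer of $\sum_i\{\hat\xi_i-\hat\theta_{h,-i}(V_i)\}^2$.
\item Compute the sandwich variance $\hat\tau_h^2(v)=\sum_i\ell_{h,i}^2(v)\hat u_i^2$, where the $\hat u_i$ are residuals from the line fitted at $v$. Report $\hat\theta_{\hat h}(v)\pm\Phi^{-1}(0.975)\,\hat\tau_{\hat h}(v)$.
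\end{enumerate}
Coverage of $\theta_{\hat h}(v)$ is determined by $T_{\hat h}(v)$, where $T_h(v)=\{\hat\theta_h(v)-\theta_h(v)\}/\hat\tau_h(v)$.

\subsection{Asymptotic properties}
\begin{assumption}[Regularity conditions]\label{as}
~
\begin{enumerate}[label=\Roman*.]
\item $K$ is a symmetric probability density supported on $[-1,1]$. It is Lipschitz on $\mathbb R$, and its derivative has bounded variation.
\item $\Hs=\{\hu,\hu/q,\hu/q^2,\ldots,\hl\}$ for a fixed $q>1$. For some $\epsilon_0>0$, $n^{-1+\epsilon_0}\le\hl\le\hu\le n^{-\epsilon_0}$. Also $\hl\le h_*=n^{-1/(2s+2)}$.
\item The estimators $\hat\alpha,\hat\gamma$ are uniformly bounded, $\hat\alpha=0$ when $S=0$, and in every fold, with probability tending to one,
\[
\|\hat\alpha-\alpha\|+\|\hat\gamma-\gamma\|+\sqrt n\,\|\hat\alpha-\alpha\|\,\|\hat\gamma-\gamma\|\le\eta_n:=\hl^{1/2}(\log n)^{-4}.
\]
\end{enumerate}
\end{assumption}
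Condition I covers the Epanechnikov and triangular kernels. Condition II uses a polynomial search range, as in \citet{hardle1985}, and $q$ may be arbitrarily close to one. Condition III is the nuisance condition of \citet{chernozhukov2024} and \citet{wen2026} at the smallest candidate bandwidth, with a logarithmic margin. The norm of $\hat\gamma-\gamma$ is taken over $X$ and both treatment levels.

To express uniformity, we let the distribution depend on $n$. A sequence of distributions and nuisance estimators is \emph{admissible} if, for some $B$, the distributions eventually lie in $\mathcal P(s,B)$ and Assumption~\ref{as} holds. Fix $v\in(0,1)$ and put $R_n=\hu/h_*$. When $R_n\to\infty$, put $\lambda_n=(2\log\log R_n)^{1/2}$.

\begin{theorem}\label{thm:upper}
Along every admissible sequence:
\begin{enumerate}[label=(\alph*)]
\item if $R_n\to0$, then $T_{\hat h}(v)\overset{d}{\to}N(0,1)$;
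\item if $R_n\to\infty$, then $P\{|T_{\hat h}(v)|>\kappa\lambda_n\}\to0$ for every $\kappa>1$.
\end{enumerate}
\end{theorem}
The proof is in Appendix B. The next theorem, proved in Appendix C, shows that both parts are sharp.

\begin{theorem}\label{thm:lower}
Suppose that conditions I and II hold and that $R_n\to\infty$. Let $V$ be uniform and $\pi\equiv1/2$. Fix any covariate distribution and participation mechanism for which $p$ is bounded away from zero and $\omega(x)=E\{1/p(X)\mid V=x\}$ is Lipschitz. There are a constant $\rho\in(0,1)$ and infinitely differentiable functions $\theta_n$, tending to zero in the H\"older norm of order $s$, with the following property. If $Y$ is binary with $\gamma(a,X)=\frac12+(a-\frac12)\theta_n(V)$, then for all nuisance estimators satisfying condition III,
\[
T_{\hat h}(v)/\lambda_n\overset{p}{\longrightarrow}\rho .
\]
The participation mechanism can be chosen so that $\rho$ is arbitrarily close to one.
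\end{theorem}
In these examples the CATE is $\theta_n$. The failure is not caused by nuisance estimation, since it occurs with the true pseudo-outcomes. It also occurs in an ordinary trial, where $p\equiv1$. Values of $\rho$ near one are obtained when patients with $V$ near $v$ are strongly under-represented in the trial. For $s=2$ we have $R_n^6=n\hu^6$, and the two theorems give the following.

\begin{corollary}\label{cor}
Let $s=2$. If $n\hu^6\to0$, the coverage of $\theta_{\hat h}(v)$ by the 95\% Wald interval tends to $0.95$ along every admissible sequence. If $n\hu^6\to\infty$, it tends to zero along some admissible sequence. In the latter case, the interval with critical value $\kappa\{2\log\log(n\hu^6)\}^{1/2}$ has coverage tending to one along every admissible sequence if $\kappa>1$, and to zero along some admissible sequence if $\kappa<1$.
\end{corollary}

The threshold has an informal explanation. At bandwidth $h$, products of pairs of errors make the cross-validation sum of squares fluctuate by about $h^{-1/2}$, and almost all of this fluctuation arises away from $v$. The $nh$ errors near $v$ also enter the criterion linearly, with coefficients of order at most $h^s$. They can influence the selection only if $(nh)^{1/2}h^s$ is at least comparable to $h^{-1/2}$, that is, if $h\gtrsim h_*$. Above $h_*$, we construct a curve for which many well-separated bandwidths are nearly tied. Cross-validation then picks one at which the errors near $v$ happen to reinforce the local signal.

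\section{Integrated coverage in simulation studies}
For their two larger trial sizes, \citet{wen2026} report integrated coverage of 93--95\% for an approximation to the smoothed target. The next result, proved in Appendix D, shows that nominal values are to be expected however the bandwidth is selected.

\begin{theorem}\label{thm:int}
Along every admissible sequence, and for every $z>0$,
\[
\max_{h\in\Hs}\Big|\int_0^1 I\{|T_h(x)|\le z\}f(x)\,dx-\{2\Phi(z)-1\}\Big|\overset{p}{\longrightarrow}0 .
\]
\end{theorem}
This is a statistical analogue of the theorem of \citet{wschebor1992} that normalized Brownian increments, viewed as functions of location, are asymptotically normally distributed. In the examples of Theorem~\ref{thm:lower}, integrated coverage tends to $0.95$ while coverage at the prespecified point $v$ tends to zero. Integrated coverage therefore does not validate an interval reported at a particular clinical value, such as an ejection fraction of 40\%.

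\section{Discussion}
Targeting the smoothed CATE removes bias, but it does not remove the effect of choosing the bandwidth. For twice differentiable curves there is a simple remedy, because the threshold $n^{-1/6}$ exceeds the usual optimal order $n^{-1/5}$. Ending the search between the two, for example at $n^{-1/5}\log n$, gives uniform validity with the ordinary critical value. Whenever the unrestricted choice is $O_p(n^{-1/5})$, this cap changes nothing with probability tending to one. If a wider search is wanted, the correction of \citet{armstrong2018} cannot be improved to first order when $\hu/h_*$ grows like a power of $n$.

The failure concerns sequences of weakly heterogeneous curves, so it does not contradict the fixed-curve results of \citet{li2004} and \citet{wen2026}. The divergence is slow, and we have not assessed its size in finite samples. We have also not determined the limiting coverage when $\hu$ is of exact order $h_*$, or treated a continuum of bandwidths or a multivariate modifier.

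\appendix
\section*{Appendix A: Preliminary results}
Throughout, $C$ and $c$ are positive constants that may change from line to line. Neither they nor the $O(\cdot)$ terms depend on $n$, $h$ or the indices, and $n$ is large. Note that $|\Hs|=O(\log n)$. Put $\eps_i=\xi_i-\theta(V_i)$, $\sigma_i^2=\sigma^2(V_i)$ and $\Delta_i=\hat\xi_i-\xi_i$. Bold symbols are vectors indexed by individuals, and $|\cdot|$ is the Euclidean norm. Given the \emph{design} $(V_1,\ldots,V_n)$, the $\eps_i$ are independent, centered and bounded, with variances bounded below. Variances and correlations below are conditional on the design.

Let $L=L_h$ be the matrix of leave-one-out weights, with zero diagonal, and define
\[
M=M_h=I-(I-L)^T(I-L),\qquad G=2K-K*K .
\]
Then $\hat h$ maximizes $\hat Q_h=\hat{\bm\xi}^TM_h\hat{\bm\xi}$. The main parts of this criterion are
\[
m_h=\bm\theta^TM\bm\theta+\sum_iM_{ii}\sigma_i^2,\qquad
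F_h=2(M\bm\theta)^T\bm\eps+\sum_{i\ne j}M_{ij}\eps_i\eps_j .
\]

\subsection*{A.1 The design}
Let $\mathcal E$ be the event that $|(\Pn-P)(V\in I)|\le C\{(|I|\log n/n)^{1/2}+\log n/n\}$ for all intervals $I$, where $|I|$ is the length. Bernstein's inequality and a union bound over endpoints in $n^{-1}\mathbb Z$ give $P(\mathcal E)\to1$. We work on $\mathcal E$ from now on. Put $r_h=\{\log n/(nh)\}^{1/2}$. Cutting $I$ into pieces of length between $t$ and $2t$ and integrating by parts on each gives
\begin{equation}\label{eq:design}
|(\Pn-P)\phi 1_I|\le C|I|\,r_t\{\sup_I|\phi|+t\Lip(\phi|_I)\},\qquad \hl\le t\le|I|,
\end{equation}
simultaneously for all functions $\phi$. Let $\bar r_h=r_h+h\Lip(f)$, which is $O(n^{-c})$.

\begin{lemma}\label{lem:design}
The following hold for all $h\in\Hs$.
\begin{enumerate}[label=(\alph*)]
\item In a full or leave-one-out fit at $x\in[0,1]$, an included individual $j$ has weight $(nh)^{-1}(c_0+c_1u)K(u)$, where $u=(V_j-x)/h$ and $|c_0|+|c_1|\le C$. If $x\in[h,1-h]$, then $c_0=1/f(x)+O(\bar r_h)$ and $c_1=O(\bar r_h)$.
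\item The entries of $L$ and $M$ are $O\{1/(nh)\}$ and vanish when $|V_i-V_j|>2h$. Their absolute row and column sums are bounded. If $V_i\in[4h,1-4h]$ and $j\ne i$, then
\[
M_{ij}=\frac{G\{(V_j-V_i)/h\}+O(\bar r_h)}{nhf(V_i)},\qquad M_{ii}=-\frac{\|K\|^2+O(\bar r_h)}{nhf(V_i)} .
\]
\item For $w=1$ and $w=\sigma^2$, $\ h\sum_{i\ne j}M_{ij}^2w(V_i)w(V_j)=\|G\|^2\int_0^1w^2+O(n^{-c})$.
\end{enumerate}
\end{lemma}
\begin{proof}
The pair $(c_0,c_1)$ is the first row of the inverse of $(nh)^{-1}\sum_j(1,u_j)^T(1,u_j)K(u_j)$. By \eqref{eq:design}, this matrix is within $O(r_h)$ of its population version, and deleting one term changes it by $O\{1/(nh)\}$. The population version has eigenvalues bounded below, because at least half of the window lies in $[0,1]$. For $x\in[h,1-h]$ it equals $f(x)\,\mathrm{diag}(1,\int u^2K)+O\{h\Lip(f)\}$. This proves (a).

An interval of length $h$ contains at most $Cnh$ points. Part (b) follows from $M=L+L^T-L^TL$ and (a), on applying \eqref{eq:design} to $y\mapsto K\{(V_i-y)/h\}K\{(V_j-y)/h\}$. In (c), the $O(nh)$ boundary rows contribute $O(h)$. By (b) and \eqref{eq:design}, each other row contributes $n^{-1}\{\|G\|^2w^2(V_i)/f(V_i)+O(n^{-c})\}$. Apply \eqref{eq:design} again to sum over $i$.
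\end{proof}

\subsection*{A.2 Normal approximation}
A \emph{form} is a variable $F=\sum_ia_i\eps_i+\sum_{j<i}b_{ij}\eps_i\eps_j$ whose coefficients depend only on the design. Its \emph{size} is the largest of the $|a_i|$ and of the absolute row and column sums of $b=(b_{ij})$. Its terms are uncorrelated, so $\Var F\asymp|\bm a|^2+\|b\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

\begin{lemma}\label{lem:clt}
Let $F,F'$ be forms with variance one and size at most $\delta$. Let $(N,N')$ be centered Gaussian with the same covariance matrix. Given the design,
\[
\sup_{x,y}|P(F>x,F'>y)-P(N>x,N'>y)|\le C\delta^{1/35}.
\]
\end{lemma}
\begin{proof}
We use the inequality of \citet{heyde1970}. For martingale differences $D_i$ with $\sum ED_i^2=1$, the Kolmogorov distance between $\sum D_i$ and $N(0,1)$ is at most
\[
C\Big[\sum ED_i^4+\Var\Big\{\sum E(D_i^2\mid\mathcal F_{i-1})\Big\}\Big]^{1/5}.
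\]
Take $D_i=\eps_i\{a_i+(b\bm\eps)_i\}$. Then $\sum ED_i^4\le C\sum_i(a_i^2+\sum_jb_{ij}^2)^2\le C\delta^2$. With $\Sigma=\mathrm{diag}(\sigma_i^2)$, the sum of conditional variances is $(\bm a+b\bm\eps)^T\Sigma(\bm a+b\bm\eps)$. Its variance is at most $C(|b^T\Sigma\bm a|^2+\|b^T\Sigma b\|_F^2)\le C\delta^2$, because $b$ has operator norm at most $\delta$. So the Kolmogorov distance is at most $C\delta^{2/5}$. By Chebyshev's inequality, the Wasserstein distance is at most $\int\min(C\delta^{2/5},x^{-2})dx\le C\delta^{1/5}$.

For $\zeta\in\mathbb R^2$, the form $\zeta_1F+\zeta_2F'$ has size at most $2|\zeta|\delta$ and standard deviation $d\le2|\zeta|$. The characteristic functions of $(F,F')$ and $(N,N')$ therefore differ at $\zeta$ by at most $Cd(|\zeta|\delta/d)^{1/5}\le C|\zeta|\delta^{1/5}$. On $[-1/t,1/t]^2$, bracket the indicator of the quadrant by smooth functions $\phi$ with values in $[0,1]$, support in $[-2/t,2/t]^2$ and transitions of width $t$. Four integrations by parts give $\int|\zeta||\hat\phi(\zeta)|d\zeta\le Ct^{-6}$. By Fourier inversion, the total error is at most $C(t+\delta^{1/5}t^{-6})$. Take $t=\delta^{1/35}$.
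\end{proof}

\subsection*{A.3 Nuisance estimation and studentization}
Put $\tau_h^2(x)=\sum_i\ell_{h,i}^2(x)\sigma_i^2$ and $U_h(x)=\sum_i\ell_{h,i}(x)\eps_i/\tau_h(x)$. The weights sum to one, so Lemma~\ref{lem:design} gives $\tau_h^2\asymp1/(nh)$. Thus $U_h(x)$ is a form with variance one and size $O(n^{-c})$.

\begin{lemma}\label{lem:nuis}
Uniformly over $h\in\Hs$:
\begin{enumerate}[label=(\alph*)]
\item for vectors $\bm a_h$ depending only on the design, $|\bm a_h^T\bm\Delta|\le|\bm a_h|_\infty(n\hl)^{1/2}O_p(\log^{-3}n)$;
\item $\hat Q_h=m_h+F_h+2(M_h\bm\theta)^T\bm\Delta+h^{-1/2}O_p(\log^{-3}n)$;
\item $T_h(x_n)-U_h(x_n)=o_p(1)$ for every deterministic sequence $x_n\in[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Replace the fit for a fold by the true nuisance functions whenever it violates the bound in condition III. This changes the procedure with vanishing probability. By the triangle inequality, it suffices to bound the contribution of one fold, so set $\Delta_i=0$ outside that fold. Let $\mathcal G$ be generated by the design and the other folds. Given $\mathcal G$, the $\Delta_i$ are independent, and within the fold their means are $-E\{(\hat\alpha-\alpha)(\hat\gamma-\gamma)\mid V=V_i\}$. Define
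\[
\Xi^2=\Big\{\sum_i|E(\Delta_i\mid\mathcal G)|\Big\}^2+\sum_iE(\Delta_i^2\mid\mathcal G).
\]
Boundedness, the Cauchy--Schwarz inequality and condition III give $E\Xi\le C\sqrt n\,\eta_n$. For disjoint index sets $I_a$ and complex weights $|w_i|\le1$ that depend only on the design,
\begin{equation}\label{eq:Xi}
E\Big(\sum_a\Big|\sum_{i\in I_a}w_i\Delta_i\Big|^2\,\Big|\,\mathcal G\Big)\le\Xi^2 .
\end{equation}
Summing second moments over $\Hs$ costs a factor $O(\log n)$, and (a) follows.

For (b), let the $I_a$ group individuals by consecutive intervals of length $h$. For $m=0,1$, condition I gives $u^mK(u)=\int e^{\mathrm i\zeta u}k_m(\zeta)d\zeta$ with $|k_m(\zeta)|\le C/(1+\zeta^2)$. Let $c_{mi}$ be the coefficients in Lemma~\ref{lem:design}(a) for row $i$ of $L$. Then
\begin{align*}
nh\,\bm x^TL\bm y={}&\sum_{m=0}^1\int k_m(\zeta)\sum_{|a-a'|\le1}\Big(\sum_{i\in I_a}c_{mi}e^{-\mathrm i\zeta V_i/h}x_i\Big)\Big(\sum_{j\in I_{a'}}e^{\mathrm i\zeta V_j/h}y_j\Big)d\zeta\\
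&-K(0)\sum_ic_{0i}x_iy_i .
\end{align*}
Hence $|\bm x^TM\bm y|\le C\mathcal N_h(\bm x)\mathcal N_h(\bm y)$ for the seminorm given by
\[
\mathcal N_h(\bm y)^2=|L\bm y|^2+\frac1{nh}\Big\{|\bm y|^2+\sum_{\bm w}\int\sum_a\Big|\sum_{i\in I_a}w_ie^{\mathrm i\zeta V_i/h}y_i\Big|^2\frac{d\zeta}{1+\zeta^2}\Big\},
\]
where $\bm w$ ranges over $(1)_i$, $(c_{0i})_i$ and $(c_{1i})_i$. The columns of $L$ have squared norm $O\{1/(nh)\}$. Together with \eqref{eq:Xi}, this gives $E\{\mathcal N_h(\bm\Delta)^2\mid\mathcal G\}\le C\Xi^2/(nh)$. Likewise $E\mathcal N_h(\bm\eps)^2\le C/h$ given the design. Therefore
\[
\max_hh\,|2\bm\eps^TM\bm\Delta+\bm\Delta^TM\bm\Delta|=O_p(\eta_n\log n)=\hl^{1/2}O_p(\log^{-3}n).
\]
The only other term of $\hat Q_h$ is $\sum_iM_{ii}(\eps_i^2-\sigma_i^2)$. Its standard deviation is $h^{-1/2}O\{(nh)^{-1/2}\}$, which proves (b).

For (c), write $\hat\theta_h-\theta_h=\bm\ell^T\bm\eps+\bm\ell^T\bm\Delta+\bm\ell^T\bm\varrho$, where $\varrho$ is $\theta$ minus the population local line. By (a), $\bm\ell^T\bm\Delta=o_p(\tau_h)$. On the window, $|\varrho|+h|\varrho'|\le Ch$, and $\varrho$ is orthogonal under $P$ to $K(u)$ and $uK(u)$. So \eqref{eq:design} gives $\bm\ell^T\bm\varrho=O(hr_h)=o(\tau_h)$.

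The weights defining $h$ times the fitted slope are also $O\{1/(nh)\}$. Hence the fitted line is within $O_p(h+r_h)$ of $\theta$ on the window, and $\hat u_i=\eps_i+\Delta_i+O_p(n^{-c})$ there. Moreover $\sum\ell_i^2\Delta_i^2=\tau_h^2O_p(\eta_n^2/h)$ and $\sum\ell_i^2\eps_i^2=\tau_h^2\{1+O_p(r_h)\}$. Thus $\hat\tau_h/\tau_h=1+O_p(\log^{-4}n)$. Since $\max_h|U_h|=O_p(\log^{1/2}n)$, part (c) follows.
\end{proof}

\section*{Appendix B: Proof of Theorem~\ref{thm:upper}}
\emph{Part (a).} Let $F_h^\circ$ be $F_h$ with $\eps_i$ replaced by zero whenever $|V_i-v|\le\hu$, and let $h^\circ$ be the largest maximizer of $m_h+F_h^\circ$. Given the design, $h^\circ$ is independent of $\{U_h(v):h\in\Hs\}$. By Lemma~\ref{lem:clt}, $U_{h^\circ}(v)\overset{d}{\to}N(0,1)$. By Lemma~\ref{lem:nuis}(c), it remains to prove that $P(\hat h\ne h^\circ)\to0$.

Local linear weights reproduce lines, so $|(I-L)\bm\theta|_\infty\le Ch^s$, and hence
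\begin{equation}\label{eq:bias}
|(I-M_h)\bm\theta|_\infty\le Ch^s .
\end{equation}
For $h\le h_*$ we have $h^s(n\hl)^{1/2}\le h^{-1/2}$. By Lemma~\ref{lem:nuis}(a,b), with probability tending to one,
\begin{equation}\label{eq:rem}
|\hat Q_h-2\bm\theta^T\bm\Delta-m_h-F_h|\le\tfrac12h^{-1/2}\log^{-5/2}n\quad\text{for all }h\in\Hs .
\end{equation}
The term $2\bm\theta^T\bm\Delta$ does not depend on $h$.

Fix $h'<h$ in $\Hs$, and put $D=F_h-F_{h'}$ and $D^\circ=F_h^\circ-F_{h'}^\circ$. Lemma~\ref{lem:design}(c) and the triangle inequality show that the off-diagonal part of $M_h-M_{h'}$ has Frobenius norm at least $\|G\|h'^{-1/2}\{1-q^{-1/2}-o(1)\}$. So $\Var D\ge c/h'$. Since $D$ has bounded size, Lemma~\ref{lem:clt} gives, conditionally on the design,
\begin{equation}\label{eq:anti}
P(|m_h-m_{h'}+D|\le xh'^{-1/2})\le Cx+Cn^{-c}\qquad(x>0).
\end{equation}
At most $Cn\hu$ errors were set to zero. By \eqref{eq:bias} and Lemma~\ref{lem:design}(b),
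\[
h'\Var(D-D^\circ)\le Cy,\qquad y:=n\hu h^{2s}h'+\hu .
\]
Chebyshev's inequality gives $P(|D-D^\circ|>y^{1/3}h'^{-1/2})\le Cy^{1/3}$. Now use \eqref{eq:anti} with $x=y^{1/3}+\log^{-5/2}n$. On the event \eqref{eq:rem}, the criteria $\hat Q$ and $m+F^\circ$ put $h$ and $h'$ in the same strict order, except with probability at most $C(y^{1/3}+\log^{-5/2}n)$. There are $O(\log^2n)$ pairs, and the terms $(n\hu h^{2s}h')^{1/3}$ form a double geometric series. Therefore
\[
P(\hat h\ne h^\circ)\le C(n\hu^{2s+2})^{1/3}+o(1)=CR_n^{(2s+2)/3}+o(1)\to0 .
\]

\emph{Part (b).} Let $\Hs'=\{h\in\Hs:h\le h_*/R_n\}$. If $\hat h\in\Hs'$, then $\hat h$ is also the cross-validation choice within $\Hs'$. Whenever $\Hs'$ is nonempty, part (a) applies to it, so the statistic at that choice is $O_p(1)$. There are at most $C\log R_n$ other bandwidths. By Lemma~\ref{lem:clt}, for $1<\kappa'<\kappa$,
\[
P\Big\{\max_{h\notin\Hs'}|U_h(v)|>\kappa'\lambda_n\Big\}\le C\log R_n\,\{(\log R_n)^{-\kappa'^2}+n^{-c}\}\to0 .
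\]
Lemma~\ref{lem:nuis}(c) completes the proof. \qed

\section*{Appendix C: Proof of Theorem~\ref{thm:lower}}
At each of many scales, the curve has a bump at $v$ and an oscillation away from $v$. The bump makes the criterion depend on the errors near $v$, and the oscillation is tuned to create the near ties. Obtaining an iterated logarithm from well-separated scales is familiar from adaptive testing \citep{spokoiny1996}. In this appendix, norms and inner products are those of $L_2(\mathbb R)$.

\subsection*{Step 1: Choice of shapes}
The Fourier transform $\hat G(x)=\int G(u)\cos(xu)du$ is analytic, with $\hat G(0)=1$ and $|\hat G(x)|\le C/(1+x^2)$. For $\nu>0$, put $H(u)=u\hat G(\nu u)$. This function is positive for small $u$ and tends to zero at $0$ and $\infty$, so it attains a positive maximum on $q^{\mathbb Z}$. For $i\ne j$, the analytic function $\nu\mapsto q^i\hat G(\nu q^i)-q^j\hat G(\nu q^j)$ is nonzero at $0$, so it has countably many zeros. Choose $\nu$ outside all these zero sets, and multiply it by a power of $q$ so that
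\[
H(1)>\sup\{H(u):u\in q^{\mathbb Z},\,u\ne1\}\ge0 .
\]

The functions $G*\Psi'$ with $\Psi\in C_c^\infty(\mathbb R)$ are dense in $L_2$. Indeed, if $\phi$ is orthogonal to all of them, then $G*\phi$ is constant and hence zero, and $\hat G\ne0$ almost everywhere. Choose $\psi=\Psi'$ such that
\[
\rho_0:=\frac{\langle G*\psi,K\rangle}{\|G*\psi\|\,\|K\|}>0 .
\]
By density, $\rho_0$ can be taken arbitrarily close to one. Put $J(u)=u\langle\psi,G_u*\psi\rangle$. Plancherel's identity gives $|J(u)|\le C\min(u\|\psi\|^2,u^{-1}\|\Psi\|^2)$. We may multiply $\Psi$ by a small positive constant without changing $\rho_0$. After doing so, there are $e_*>0$ and $c_*\in(0,e_*)$ such that
\begin{equation}\label{eq:gap}
\begin{aligned}
J(1)+e_*^2H(1)&=\|K\|^2,\\
J(u)+e^2H(u)&\le\|K\|^2-c_*\qquad(u\in q^{\mathbb Z}\setminus\{1\},\ |e-e_*|\le c_*).
\end{aligned}
\end{equation}
Finally, fix $\chi\in C_c^\infty\{(0,1)\setminus\{v\}\}$ with $\|\chi\|=1$. None of these choices depends on $\omega$.

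\subsection*{Step 2: Construction of the curve}
Let $\Lambda$ be the smallest power of $q$ exceeding $\log R_n$. Put $h_j=\hu\Lambda^{1-j}$ for $j=1,\ldots,k$, where $k$ is the largest index with
\begin{equation}\label{eq:hk}
h_k\ge(\hu h_*)^{1/2}=h_*R_n^{1/2}.
\end{equation}
Then $h_j\in\Hs$, $k=O(\log n)$ and $\log k\sim\log\log R_n$. Define $z$ by $k\bar\Phi(z)=\log k$. Then $z\sim(2\log k)^{1/2}\sim\lambda_n$ and $z^2\Lambda^{-1/4}\to0$.

Let $\Omega=\int_0^1\omega$. For $e=(e_1,\ldots,e_k)$ in the cube $[e_*-c_*,e_*+c_*]^k$, define
\[
\Gamma_j(x)=\Psi\Big(\frac{x-v}{h_j}\Big)+\frac{e_j(2h_j)^{1/2}}{\nu}\chi(x)\sin\frac{\nu x}{h_j},\qquad g_j=\Gamma_j',
\]
and put $g=\sum_{j=1}^kg_j$ and $\theta_n=(\Omega/n)^{1/2}g$. These functions are supported in a fixed compact subset of $(0,1)$. For each fixed $m\ge0$,
\begin{equation}\label{eq:norms}
\|\Gamma_j^{(m)}\|\le Ch_j^{1/2-m},\qquad \sup|g^{(m)}|\le Ch_k^{-1-m}.
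\end{equation}
The H\"older norm of $\theta_n$ is thus at most $Cn^{-1/2}h_k^{-1-s}\le CR_n^{-(1+s)/2}$, which tends to zero. For the binary outcome in the theorem, $\sigma^2=(1-\theta_n^2)\omega$. So the distributions lie in $\mathcal P(s,B)$ for a fixed $B$.

Put $d_j=\min(h/h_j,h_j/h)$. By \eqref{eq:norms},
\[
h\int\frac{|\hat g_j(\zeta)|^2}{1+h^2\zeta^2}d\zeta\le Ch\min(\|g_j\|^2,h^{-2}\|\Gamma_j\|^2)\le Cd_j .
\]
The decay of $\hat G$ then gives
\begin{equation}\label{eq:sep}
h|\langle g_i,G_h*g_j\rangle|\le C(d_id_j)^{1/2},\qquad h\|G_h*g_j\|^2\le Cd_j .
\end{equation}
Given $h\in\Hs$, let $j$ maximize $d_j$ and put $u=h/h_j\in q^{\mathbb Z}$. Then $\sum_{i\ne j}d_i^{1/2}\le C\Lambda^{-1/4}$. For $u$ in a compact subset of $(0,\infty)$,
\begin{equation}\label{eq:conv}
(G_h*g_j)(x)=\frac1{h_j}(G_u*\psi)\Big(\frac{x-v}{h_j}\Big)+e_j\Big(\frac2{h_j}\Big)^{1/2}\hat G(\nu u)\chi(x)\cos\frac{\nu x}{h_j}+O(h_j^{1/2}),
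\end{equation}
and the two main terms have disjoint supports. Define $\mu_h=\Omega\{\langle g,G_h*g\rangle-\|K\|^2/h\}$. Uniformly in $h\in\Hs$ and $e$,
\begin{equation}\label{eq:mu}
h\mu_h/\Omega=J(u)+e_j^2H(u)-\|K\|^2+o(1).
\end{equation}
For $u$ in a compact set, this follows from \eqref{eq:sep} and \eqref{eq:conv}. It extends to all $u$ because $h\langle g_j,G_h*g_j\rangle$, $J(u)$ and $H(u)$ are each $O\{\min(u,1/u)\}$.

We now tune $e$. Put $\varphi_j=h_j^{1/2}G_{h_j}*g$ and
\[
\varsigma_j^2=4\Omega\int_0^1\varphi_j^2\omega+2\|G\|^2\int_0^1\omega^2 .
\]
By \eqref{eq:sep}, $\varsigma_j$ is bounded. By \eqref{eq:gap} and \eqref{eq:mu}, the continuous functions $e\mapsto h_j\mu_{h_j}+(z-1)h_j^{1/2}\varsigma_j$ equal $\Omega H(1)(e_j^2-e_*^2)+o(1)$, uniformly on the cube. The Poincar\'e--Miranda theorem \citep{kulpa1997} states that $k$ continuous functions on a $k$-cube have a common zero if, for each $j$, the $j$th function has opposite signs on the two faces normal to the $j$th axis. Fix such a zero $e$, which is deterministic. Then $\max_j|e_j-e_*|\to0$, and
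\begin{equation}\label{eq:tie}
h_j^{1/2}\mu_{h_j}=-(z-1)\varsigma_j\quad(j\le k),\qquad \mu_h\le-c/h\quad(h\in\Hs\setminus\{h_1,\ldots,h_k\}).
\end{equation}

\subsection*{Step 3: Moments of the criterion}
Since $f\equiv1$, we have $\bar r_h=r_h$. Write $r=r_{\min(h,h_k)}$. By \eqref{eq:hk}, and because $s>1$,
\begin{equation}\label{eq:small}
h^{1/2}r\,h_k^{-2}\le(\log n/n)^{1/2}h_*^{-2}=O(n^{-c})\qquad(h\in\Hs).
\end{equation}
Lemma~\ref{lem:design}(b), \eqref{eq:norms} and \eqref{eq:design} with $t=\min(h,h_k)$ give
\begin{equation}\label{eq:Mg}
(M_h\bm g)_i=(G_h*g)(V_i)+O(r/h_k).
\end{equation}
The function $G_h*g$ obeys the same supremum bounds as $g$. Another use of \eqref{eq:design} gives
\[
\bm\theta^TM_h\bm\theta=\Omega\langle g,G_h*g\rangle+O(rh_k^{-2}),\qquad |M_h\bm\theta|^2=\Omega\|G_h*g\|^2+O(rh_k^{-2}).
\]
Also $\sum_iM_{ii}\sigma_i^2=-h^{-1}\{\Omega\|K\|^2+O(r_h+h+n^{-1}h_k^{-2})\}$. Using \eqref{eq:sep}, \eqref{eq:small}, Lemma~\ref{lem:design}(c) and $h_k>n^{-1/4}$, we obtain
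\begin{equation}\label{eq:mom}
m_h=\mu_h+o(1/h),\qquad \Var F_h\le C/h,\qquad h_j^{1/2}(m_{h_j}-\mu_{h_j})=O(n^{-c}).
\end{equation}

Put $Z_j=F_{h_j}/(\Var F_{h_j})^{1/2}$, $U_j=U_{h_j}(v)$ and $\tilde K_j(x)=h_j^{-1/2}K\{(x-v)/h_j\}$. By \eqref{eq:Mg}, the linear coefficients of $h_j^{1/2}F_{h_j}$ are $2(\Omega/n)^{1/2}\{\varphi_j(V_i)+O(n^{-c})\}$. By Lemma~\ref{lem:design}(a), the vector $(nh_j)^{1/2}\bm\ell_{h_j}(v)$ is within Euclidean distance $O(n^{-c})$ of $(n^{-1/2}\tilde K_j(V_i))_i$. Each $\phi\in\{\varphi_j,\tilde K_j\}$ satisfies $\sup|\phi|+h_k\Lip(\phi)\le Ch_*^{-1/2}$. By \eqref{eq:design}, the sample average of $\omega$ times a product of two such functions is therefore within $O(r_{h_k}/h_*)=O(n^{-c})$ of its integral. With Lemma~\ref{lem:design}(c), this gives
\begin{equation}\label{eq:var}
h_j\Var F_{h_j}=\varsigma_j^2+O(n^{-c}),\qquad
\rho_j:=\Corr(Z_j,U_j)=\frac{2\Omega^{1/2}\int\varphi_j\tilde K_j\omega}{\varsigma_j(\int\tilde K_j^2\omega)^{1/2}}+O(n^{-c}).
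\end{equation}
It also follows that $Z_j$ is a form of size $O(n^{-c})$.

By \eqref{eq:sep}, $\|\varphi_j-h_j^{1/2}G_{h_j}*g_j\|\le C\Lambda^{-1/4}$. Inserting \eqref{eq:conv} with $u=1$ shows that $\max_j|\rho_j-\rho|\to0$, where
\begin{equation}\label{eq:rho}
\rho=\rho_0\left\{1+\frac{4\Omega e_*^2H(1)^2\int\chi^2\omega+2\|G\|^2\int\omega^2}{4\Omega\,\omega(v)\|G*\psi\|^2}\right\}^{-1/2}\in(0,1).
\end{equation}
Next let $h_j<h_i$. Integration by parts and \eqref{eq:norms} give
\begin{align*}
(h_ih_j)^{1/2}\Big|\int(G_{h_j}*g_j)(G_{h_i}*g_i)\omega\Big|
&=(h_ih_j)^{1/2}\Big|\int(G_{h_j}*\Gamma_j)\{\omega\,(G_{h_i}*g_i)\}'\Big|\le Ch_j/h_i .
\end{align*}
By Lemma~\ref{lem:design}(b), the quadratic parts of $h_i^{1/2}F_{h_i}$ and $h_j^{1/2}F_{h_j}$ have covariance $O\{(h_j/h_i)^{1/2}\}$. Since $\Lambda=O(\log n)$, we conclude that
\begin{equation}\label{eq:corr}
|\Corr(Z_i,Z_j)|\le C\Lambda^{-1/4}=o(z^{-2})\qquad(i\ne j).
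\end{equation}

\subsection*{Step 4: The selected bandwidth}
By \eqref{eq:hk} and $\hl\le h_*$, we have $|M_h\bm\theta|_\infty(n\hl)^{1/2}\le C\hl^{1/2}/h_k\le Ch^{-1/2}$. So Lemma~\ref{lem:nuis} gives $\hat Q_h=m_h+F_h+o_p(h^{-1/2})$, uniformly in $h$.

For $h\notin\{h_1,\ldots,h_k\}$, \eqref{eq:tie} and \eqref{eq:mom} give $m_h\le-c/h$ and $P\{F_h>c/(2h)\}\le Ch$. These probabilities sum to $O(\hu)$. Hence $\hat Q_h<0$ for all such $h$, with probability tending to one. At the remaining bandwidths, \eqref{eq:tie}, \eqref{eq:mom} and \eqref{eq:var} give
\begin{equation}\label{eq:QZ}
\hat Q_{h_j}/(\Var F_{h_j})^{1/2}=Z_j-(z-1)+o_p(1),\quad\text{uniformly in }j .
\end{equation}

For a standard Gaussian pair with correlation $t$, the derivative of $P(N>z,N'>z)$ in $t$ is the joint density at $(z,z)$ \citep{plackett1954}. So this probability is $\bar\Phi(z)^2\{1+o(1)\}$ when $tz^2\to0$. Let $\mathcal Z$ be the number of $j$ with $Z_j>z$. Lemma~\ref{lem:clt} and \eqref{eq:corr} give, conditionally on the design,
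\[
E\mathcal Z=\log k+o(1),\qquad E\{\mathcal Z(\mathcal Z-1)\}\le\{1+o(1)\}\log^2k .
\]
Hence $P(\mathcal Z\ge1)\to1$, and by \eqref{eq:QZ} the maximum of $\hat Q$ is positive with probability tending to one. It follows that, with probability tending to one, $\hat h=h_{\hat\jmath}$ for an index $\hat\jmath$ with $Z_{\hat\jmath}>z-2$.

Put $W_j=(U_j-\rho_jZ_j)/(1-\rho_j^2)^{1/2}$. This form has variance one and size $O(n^{-c})$, and it is uncorrelated with $Z_j$. Since $k\bar\Phi(z-2)=k^{o(1)}$, Lemma~\ref{lem:clt} gives, for each $t>0$,
\begin{align*}
\sum_jP(Z_j>z-2,\,|W_j|>tz)&\le2k\bar\Phi(z-2)\bar\Phi(tz)+Ckn^{-c}\to0,\\
\sum_jP\{Z_j>(1+t)z\}&\le k\bar\Phi\{(1+t)z\}+Ckn^{-c}\to0 .
\end{align*}
Thus $Z_{\hat\jmath}/z\to1$ and $W_{\hat\jmath}/z\to0$ in probability, so $U_{\hat\jmath}/z\to\rho$. Lemma~\ref{lem:nuis}(c) and $z\sim\lambda_n$ give $T_{\hat h}(v)/\lambda_n\overset{p}{\to}\rho$.

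For the last assertion, take $p(X)=1/\omega(V)$ with $\omega(x)=2+t(1-t^3|x-v|)_+$. As the constant $t$ increases, $\omega(v)\to\infty$, while $\Omega$, $\int\omega^2$ and $\int\chi^2\omega$ stay bounded. By \eqref{eq:rho}, $\rho\to\rho_0$, and $\rho_0$ can be taken arbitrarily close to one. \qed

\section*{Appendix D: Proof of Theorem~\ref{thm:int}}
Put $\Pi_h(z)=\int_0^1I\{|U_h(x)|\le z\}f(x)dx$. By Lemma~\ref{lem:clt}, its mean given the design is $2\Phi(z)-1+O(n^{-c})$. Given the design, $U_h(x)$ and $U_h(x')$ are independent when $|x-x'|>2h$, so $\Var\Pi_h(z)\le Ch$. These variances sum over $\Hs$ to $O(\hu)$. Hence $\max_h|\Pi_h(z)-2\Phi(z)+1|\overset{p}{\to}0$ for every $z>0$.

Fix $t\in(0,z)$. Because Lemma~\ref{lem:nuis}(c) holds along every sequence of points,
\[
\sup_xP\{\max_h|T_h(x)-U_h(x)|>t\}\to0 .
\]
By Fubini's theorem, the set of $x$ at which this maximum exceeds $t$ has measure $o_p(1)$. The integral in the theorem therefore lies between $\Pi_h(z-t)-o_p(1)$ and $\Pi_h(z+t)+o_p(1)$, uniformly in $h$. Let $t\to0$. \qed

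\end{document}
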